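# Sharp Lower Bounds on Mutual Information from Infinitely Divisible Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-based entropy assigns an entropy to the Gram matrix of a sample, and a joint entropy to the Hadamard product of two Gram matrices. Sanchez Giraldo, Rao and Principe, who introduced it, recommend infinitely divisible kernels. Yet their lower bound on the resulting mutual information is zero, and it makes no use of infinite divisibility. In this paper, we determine how far infinite divisibility improves that bound at order one, the only order at which it is valid. We bound the mutual information from below by a contrastive objective and deduce that the information a sample shares with itself is at least its Parzen entropy. For general nonnegative kernels this is false. Among samples of size at most $n$ and entropy at least $\theta\log n$, the least self-information is asymptotic to an explicit multiple of $\log\log n$ for $\theta<1/2$, is of order $(\log n)^{2/3}$ for $\theta=1/2$, and is $(2\theta-1)\log n+O(1)$ for $\theta>1/2$. Without infinite divisibility it stays bounded for $\theta\le 1/2$. Finally, for every order below two, we construct data on which the associated permutation test accepts that a variable is independent of itself.

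## 1 Introduction

The mutual information of a discrete random variable with itself equals its entropy. This is the simplest case of dependence, and it is a natural first check for any substitute for mutual information that is computed directly from data. Let $A$ and $B$ be the $n\times n$ Gram matrices of two paired samples, scaled to have unit diagonal. Sanchez Giraldo, Rao and Principe [1] define

$$S_\alpha(A)=\frac1{1-\alpha}\log\operatorname{tr}\big[(A/n)^\alpha\big],\qquad I_\alpha(A;B)=S_\alpha(A)+S_\alpha(B)-S_\alpha(A\circ B),\tag{1}$$

where $\circ$ is the Hadamard product. We write $S$ and $I$ for the limits as $\alpha\to1$, and we call $I(A;A)$ the *self-information* of $A$. The definition grew out of the information potential [2],

$$V(A)=\frac1{n^2}\sum_{i,j}A_{ij}.$$

For a Gaussian kernel, $-\log V(A)$ is the Parzen estimate of Rényi's quadratic entropy, up to the normalization of the window. The quantities (1) are now used to measure dependence [3] and to train and analyze representations [4], [5].

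Proposition 4.1 of [1] asserts that $0\le I_\alpha(A;B)\le S_\alpha(A)$ for Gram matrices with nonnegative entries. The same paper singles out the infinitely divisible matrices, whose entrywise powers $A^{\circ t}$ are positive semidefinite for all $t>0$. That hypothesis plays no part in the proposition. We ask whether it yields a stronger inequality, and how much stronger.

For $\alpha\ne1$ the asserted lower bound is false, because Rényi's entropy is not subadditive [6]. At order one it is true. Bach [7] studied kernel mutual information as a relative entropy of covariance operators, and bounded such relative entropies from below by Pinsker's inequality and by the relative entropy of smoothed distributions. These bounds do not use infinite divisibility. Tan et al. [5] asked for a matrix analogue of the InfoNCE bound on Shannon's mutual information [8]. They obtained bounds at order two for two other losses, and left the remaining orders, including order one, open.

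In the present work, we prove a bound of InfoNCE type at order one for Gaussian Gram matrices in any dimension. It implies that every infinitely divisible matrix satisfies

$$S(A\circ A)\le 2S(A)+\log V(A).$$

We then solve the extremal problem of minimizing $I(A;A)$ at a given entropy. The answer (Theorem 4.1) has three regimes. In particular, when $S(A)\ge\theta\log n$ with $\theta<1/2$, infinite divisibility forces

$$I(A;A)\ge\left(\frac{2\theta\log2}{2\theta-1-\log2\theta}-o(1)\right)\log\log n,$$

and Gaussian Gram matrices of linear codes attain this constant.

Three tools are borrowed. Bounding a kernel relative entropy through a measurement is the method of [7]. The measurements we use are the beam-splitter comparison of coherent states [9] and the projection on the symmetric subspace [10]. The codes are chosen by the hashing argument familiar from privacy amplification [11].

The rest of the paper runs as follows. Section 2 fixes notation and explains why we work at order one. Section 3 proves the contrastive bound and shows that it needs infinite divisibility. Section 4 solves the extremal problem. Section 5 gives the example for the independence test of [1]. The standard entropy inequalities we use are listed in the Appendix as (A1)–(A6).

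## 2 Gram Matrices and Their Operators

All logarithms are natural. A *Gram matrix* is a real positive semidefinite matrix with unit diagonal. Write $A_{ij}=\langle a_i,a_j\rangle$ with unit vectors $a_i$. For a probability vector $p$, put

$$G_p(A)=\sum_ip_i\,a_ia_i^{\mathrm T},\qquad S_p(A)=H(G_p(A)),$$

where $H(G)=-\operatorname{tr}G\log G$. We drop $p$ when it is uniform. The operator $G_p(A)$ has the same nonzero eigenvalues as $[\sqrt{p_ip_j}A_{ij}]$, so this agrees with (1). The vectors $a_i\otimes b_i$ represent $A\circ B$, and therefore

$$I(A;B)=D\big(G(A\circ B)\,\big\|\,G(A)\otimes G(B)\big),\tag{2}$$

where $D(\omega\|\sigma)=\operatorname{tr}\omega(\log\omega-\log\sigma)$. We also use $H$ and $D$ for their classical counterparts, and $I_{\rm Sh}$ for Shannon's mutual information. The letters $X$ and $X'$ denote independent uniform indices.

Let $\kappa(x,y)=e^{-\|x-y\|^2/2}$. By Schoenberg's theorem [12], a Gram matrix with positive entries is infinitely divisible if and only if it equals $[\kappa(x_i,x_j)]$ for some points of a Euclidean space. Every infinitely divisible Gram matrix is a limit of these. Indeed, $\lim_{t\to0}A^{\circ t}$ is a Gram matrix of zeros and ones, so it is the *partition matrix* of an equivalence relation. We can embed each class separately and move the classes apart.

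### 2.1 Why the Order Must Be One

Partition matrices are infinitely divisible, and on them (1) reduces to Rényi entropies of the class frequencies. Take two partitions with joint frequencies

$$\begin{pmatrix}1/9+\varepsilon&2/9-\varepsilon\\2/9-\varepsilon&4/9+\varepsilon\end{pmatrix}.$$

The marginals do not depend on $\varepsilon$, and $I_\alpha=0$ at $\varepsilon=0$. There, the sum of the $\alpha$th powers of the entries has derivative $\alpha[(1/3)^{\alpha-1}-(2/3)^{\alpha-1}]^2$. So for each $\alpha\ne1$, a small rational $\varepsilon$ of the right sign gives $I_\alpha(A;B)<0$.

### 2.2 An Example: Gram Matrices on Binary Vectors

Let $\zeta$ be a random vector in $\mathbb F_2^r$ and let $\zeta'$ be an independent copy. Define

$$A_{uv}=\mathrm E(-1)^{\langle u+v,\zeta\rangle},\qquad u,v\in\mathbb F_2^r.\tag{3}$$

The characters diagonalize $A/2^r$, and its eigenvalues are the probabilities of $\zeta$. Squaring the entries replaces $\zeta$ by $\zeta+\zeta'$. Hence

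$$S(A)=H(\zeta),\qquad S(A\circ A)=H(\zeta+\zeta').\tag{4}$$

## 3 Mutual Information and the Information Potential

The Gaussian kernel has the feature map

$$\phi(x)=e^{-\|x\|^2/2}\bigoplus_{k\ge0}\frac{x^{\otimes k}}{\sqrt{k!}}.$$

Measuring the degree $k$ of $\phi(x)$ gives a Poisson variable of mean $\|x\|^2$. We apply this measurement to the difference of two samples.

**Theorem 3.1.** *Let $x_1,\dots,x_n,y_1,\dots,y_n\in\mathbb R^d$, and put $A=[\kappa(x_i,x_j)]$ and $B=[\kappa(y_i,y_j)]$. For every $0<s<1$,*

$$I(A;B)\ge\frac1n\sum_i\log\frac{\kappa(x_i,y_i)^s}{\frac1n\sum_j\kappa(x_i,y_j)^s}-\Big(\log\frac1{1-s}-s\Big)\frac1{2n}\sum_i\|x_i-y_i\|^2.\tag{5}$$

**Proof.** The map

$$\phi(x)\otimes\phi(y)\mapsto\phi\Big(\frac{x+y}{\sqrt2}\Big)\otimes\phi\Big(\frac{x-y}{\sqrt2}\Big)$$

preserves inner products by the parallelogram law, so it extends to an isometry. Apply it and measure the degree $k$ of the second factor. On $\phi(x)\otimes\phi(y)$ the outcome is Poisson with mean $\|x-y\|^2/2$. For $g(k)=(1-s)^k$ and $\lambda=\log\frac1{1-s}$, this gives

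$$\mathrm E\,g=\kappa(x,y)^s,\qquad \mathrm E\log g=\lambda\log\kappa(x,y).$$

Put $r_i=\frac1n\sum_j\kappa(x_i,y_j)^s$ and $q_i=c/(nr_i)$, where $c$ makes $q$ a probability vector. Let $\omega=G(A\circ B)$ and $\sigma=G_q(A)\otimes G(B)$. Then $\mathrm E_\sigma g=\sum_iq_ir_i=c$, so (A3) gives

$$D(\omega\|\sigma)\ge\frac\lambda n\sum_i\log\kappa(x_i,y_i)-\log c.$$

On the other hand, (2) and (A3) give

$$D(\omega\|\sigma)=I(A;B)+D\big(G(A)\|G_q(A)\big)\le I(A;B)+\frac1n\sum_i\log r_i-\log c.$$

Combining the two inequalities gives (5). $\square$

The first term of (5) is the InfoNCE objective with critic $\kappa^s$. The coefficient of the correction is $s^2/2+O(s^3)$. When $y_i=x_i$ the correction vanishes, and we may let $s\to1$. Together with the approximation in Section 2 and Jensen's inequality, this proves the following.

**Corollary 3.2.** *Every infinitely divisible $n\times n$ Gram matrix satisfies*

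$$I(A;A)\ge-\frac1n\sum_i\log\Big(\frac1n\sum_jA_{ij}\Big)\ge-\log V(A).\tag{6}$$

The first inequality is an equality for every partition matrix. Both are equalities when the classes have equal size.

### 3.1 Matrices with One Hadamard Root

To see what infinite divisibility contributes to (6), suppose only that $A$ has a positive semidefinite $m$th root. The next lemma will also be used in Section 4.

**Lemma 3.3.** *Let $A=B^{\circ m}$, where $B$ is the Gram matrix of unit vectors $b_i$. Let $\Pi$ be an orthogonal projection, and put $u_i=\Pi b_i$ and $q_i=\|u_i\|^2$. Given $X$, let $N$ and $N'$ be independent $\mathrm{Bin}(m,q_X)$ variables. Then*

$$I(A;A)\ge\mathrm E\log\binom{N+N'}N-\log\big(1+4^m\,\mathrm E\langle u_X,u_{X'}\rangle^2\big).$$

**Proof.** The operators $\omega=G(A\circ A)$ and $\sigma=G(A)\otimes G(A)$ are the mixtures of the vectors $b_X^{\otimes2m}$ and $b_X^{\otimes m}\otimes b_{X'}^{\otimes m}$, respectively. Measure $\{\Pi,\mathrm{Id}-\Pi\}$ on every factor. Suppose $\Pi$ occurs on $k$ of the first $m$ factors and on $l$ of the last $m$. Next, test whether these $k+l$ factors lie in the symmetric subspace. Let $g=\binom{k+l}k$ if they do, and $g=0$ otherwise.

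Under $\omega$ the test always succeeds, so $\mathrm E_\omega\log g=\mathrm E\log\binom{N+N'}N$.

The projection $\mathrm{Sym}$ is the average of all permutations of the $k+l$ factors. Exactly $k!\,l!\binom kr\binom lr$ permutations move $r$ factors from the first group to the second. Thus

$$\binom{k+l}k\big\|\mathrm{Sym}(u_i^{\otimes k}\otimes u_j^{\otimes l})\big\|^2=\sum_r\binom kr\binom lr\langle u_i,u_j\rangle^{2r}q_i^{k-r}q_j^{l-r}.$$

Multiply by $\binom mk\binom ml(1-q_i)^{m-k}(1-q_j)^{m-l}$ and sum over $k$ and $l$. Since $\sum_k\binom mk\binom krq^{k-r}(1-q)^{m-k}=\binom mr$, we obtain

$$\mathrm E_\sigma g=\mathrm E\sum_{r=0}^m\binom mr^2\langle u_X,u_{X'}\rangle^{2r}\le1+4^m\,\mathrm E\langle u_X,u_{X'}\rangle^2.$$

Now apply (2) and (A3). $\square$

**Proposition 3.4.** *Fix an even $m\ge2$. Along any sequence of $m$th Hadamard powers $A$ of Gram matrices with $V(A)\to0$, we have $\liminf I(A;A)\ge\log\binom{2m}m$. There is such a sequence with $I(A;A)\to\log\binom{2m}m$.*

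**Proof.** For the first claim, take $\Pi=\mathrm{Id}$ in Lemma 3.3 and note that $\mathrm EB_{XX'}^2\le V(A)^{2/m}$.

For the second, take the kernel $(\langle x,y\rangle/d)^m$ on $\{\pm1\}^d$, for which $V(A)\le1/d$. This is (3) with $\zeta$ a sum of $m$ independent uniform standard basis vectors of $\mathbb F_2^d$. In a sum of $k$ such vectors, the terms are distinct with probability $1-O(1/d)$, so the sum has entropy $\log\binom dk+o(1)$ as $d\to\infty$. By (4),

$$I(A;A)=2\log\binom dm-\log\binom d{2m}+o(1)\to\log\binom{2m}m.\qquad\square$$

Thus the quadratic kernel has samples with $-\log V(A)\to\infty$ and $I(A;A)\to\log6$. An $m$th root guarantees about $2m$ bits, and no root of fixed order suffices for (6).

## 4 The Least Self-Information at a Given Entropy

For $0<\theta<1$, let $\mu_n(\theta)$ be the infimum of $I(A;A)$ over infinitely divisible Gram matrices of size at most $n$ with $S(A)\ge\theta\log n$. It is the largest amount by which the inequality $S(A\circ A)\le2S(A)$ of [1] can be improved on this class.

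**Theorem 4.1.** *For fixed $\theta$, as $n\to\infty$,*

$$\mu_n(\theta)=\begin{cases}\Big(\dfrac{2\theta\log2}{2\theta-1-\log2\theta}+o(1)\Big)\log\log n,&0<\theta<1/2,\\[2ex]\Theta\big((\log n)^{2/3}\big),&\theta=1/2,\\[1ex](2\theta-1)\log n+O(1),&1/2<\theta<1.\end{cases}$$

*If infinite divisibility is replaced by nonnegativity of the entries, the infimum is $O(1)$ for all $\theta\le1/2$.*

The idea is that the entropy of an infinitely divisible matrix arrives in a Poisson number of pieces. If their mean number is $L$, the symmetry test of Lemma 3.3 yields self-information of about $2L\log2$. If $L$ is small, the number of pieces fluctuates widely, and $A\circ A$ loses entropy whenever their total exceeds the ceiling $\log n$. The theorem balances these two effects.

Throughout this section $\Lambda=\log n$. The lower bound for $\theta>1/2$ follows from $S(A\circ A)\le\Lambda$. We prove the other two lower bounds in Sections 4.1 and 4.2, and all the upper bounds in Section 4.3.

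### 4.1 Entropy Below Half the Maximum

We first quantify the loss at the ceiling. Let $B$ be the Gram matrix of at most $n$ unit vectors $b_i$. Let $(\lambda_\nu,e_\nu)$ be the eigenpairs of $G(B)$ on their span. Given $X=i$, let $W_1,W_2,\dots$ be independent, each equal to $-\log\lambda_\nu$ with probability $\langle e_\nu,b_i\rangle^2$. Then $\mathrm EW_1=S(B)$.

**Lemma 4.2.** *For every $k\ge1$,*

$$S(B^{\circ k})\le\mathrm E\min(W_1+\dots+W_k,\Lambda)+2\log2.$$

**Proof.** Put $\omega=G(B^{\circ k})$, $\sigma=G(B)^{\otimes k}$ and $\eta=1/n$. The function $F(t)=(t+\eta)\log(t+\eta)-\eta\log\eta$ is convex. Klein's inequality (A6) gives

$$\operatorname{tr}F(\omega)\ge\operatorname{tr}\omega\log(\sigma+\eta)+\eta\operatorname{tr}\log(1+\sigma/\eta)\ge-\mathrm E\min(W_1+\dots+W_k,\Lambda).$$

Also $F(0)=0$, and $F(t)\le t\log t+(t+\eta)\log2$ by convexity of $t\log t$. Since $\omega$ has rank at most $n$, it follows that $\operatorname{tr}F(\omega)\le-H(\omega)+2\log2$. $\square$

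Define

$$J(t)=\frac{2t-1-\log2t}t\quad(t>0),\qquad\gamma(t)=\frac1{J(t)}\quad(0<t<1/2).$$

With $v=-\log2t$ and $h(v)=e^{-v}-1+v$, we have $\gamma'(t)=v/h(v)^2$. Both $h(v)$ and $h(v)/v$ increase with $v$, so $\gamma$ is increasing and convex. Moreover, $\gamma(0+)=0$.

**Proposition 4.3.** *For $\theta<1/2$, we have $\mu_n(\theta)\ge\big(2\gamma(\theta)\log2-o(1)\big)\log\Lambda$.*

**Proof.** Let $A$ be a matrix in the class defining $\mu_n(\theta)$, and write $I=I(A;A)$. We may assume $I\le(\log\Lambda)^2$. Put

$$m=\lceil(\log\Lambda)^3\rceil,\qquad B=A^{\circ1/m},\qquad f(k)=S(B^{\circ k}).$$

Define $W_j$ from $B$ as above, and call $W_j$ *large* if $W_j>2m$. For each index $i$, put

$$q_i=\Pr(W_1>2m\mid X=i),\qquad L_i=mq_i,\qquad\theta_i=\frac m\Lambda\,\mathrm E\big[W_1\mathbf 1_{W_1>2m}\mid X=i\big].$$

Since $mf(1)\ge f(m)\ge\theta\Lambda$, we have $\mathrm E\theta_X\ge\theta-2m^2/\Lambda=\theta-o(1)$.

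*Step 1: large values create self-information.* Apply Lemma 3.3 with $\Pi$ the spectral projection of $G(B)$ on eigenvalues below $e^{-2m}$. The numbers $q_i$ in that lemma are the ones just defined, and

$$\mathrm E\langle u_X,u_{X'}\rangle^2=\operatorname{tr}\big[(\Pi G(B))^2\big]\le e^{-2m}\le4^{-m}.$$

The binary entropy function satisfies $h_2(x)\ge\log2-(2x-1)^2$, and $\binom tk\ge e^{th_2(k/t)}/(t+1)$. Hence, with $0/0=0$,

$$\log\binom{N+N'}N\ge(N+N')\log2-\frac{(N-N')^2}{N+N'}-\log(2m+1).$$

Given $X$ and $N+N'=t$, the variable $N$ is hypergeometric with mean $t/2$ and variance at most $t/4$. The fraction therefore has mean at most one, and

$$I\ge2\log2\cdot\mathrm EL_X-o(\log\Lambda).\tag{7}$$

*Step 2: the ceiling is rarely exceeded.* The sequence $f$ is concave by (A2). So

$$2mf(1)-f(2m)\le2m\big[f(1)+f(2m-1)-f(2m)\big]\le2m\big[2f(m)-f(2m)\big]=2mI.$$

Lemma 4.2 now gives $\mathrm E(W_1+\dots+W_{2m}-\Lambda)_+\le2mI+2$.

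Given $X=i$, the number of large values is $M_i\sim\mathrm{Bin}(2m,q_i)$, and each has mean $\theta_i\Lambda/L_i$. Put

$$\Delta_i=\mathrm E\big(\theta_iM_i/L_i-1\big)_+,$$

with $\Delta_i=0$ if $q_i=0$. Discard the other values, condition on $X$ and on which values are large, and apply Jensen's inequality. This yields

$$\mathrm E\Delta_X\le(2mI+2)/\Lambda=\Lambda^{-1+o(1)}.\tag{8}$$

For integers $M\ge0$, the quantity $(cM-1)_+$ is at least $cM-1$ and at least $(c-1)M$. Hence

$$\Delta_i\ge2\theta_i-1,\qquad\Delta_i\ge2\theta_i-2L_i.\tag{9}$$

Fix $0<\varepsilon<1$, and call $i$ *good* if $\Delta_i\le\Lambda^{\varepsilon-1}$. By (8), (9) and Markov's inequality,

$$\Pr(X\text{ good})=1-o(1),\qquad\mathrm E\big[\theta_X\mathbf 1_{X\text{ good}}\big]\ge\theta-o(1).\tag{10}$$

*Step 3: good indices have many large values.* Let $T$ be the tangent line of $\gamma$ at $\theta$. We claim that, uniformly over matrices and good indices,

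$$L_i\ge\big((1-\varepsilon)T(\theta_i)-o(1)\big)\log\Lambda.\tag{11}$$

Otherwise, by (9), there is a sequence of good indices with $n\to\infty$ along which

$$\theta_i\to\theta_*\in[0,1/2],\qquad L_i/\log\Lambda\to c<(1-\varepsilon)T(\theta_*).$$

Since $T(0)\le0$, we have $\theta_*>0$. Then (9) keeps $L_i$ away from zero.

Take $k=\lfloor L_i/\theta_i\rfloor+2=O(\log\Lambda)$. Both $k^2/m$ and $L_i^2/m$ tend to zero, so

$$\Delta_i\ge\frac{\theta_i}{L_i}\Pr(M_i=k)=(1+o(1))\frac{\theta_i}{L_i}\,e^{-2L_i}\frac{(2L_i)^k}{k!}.$$

By Stirling's formula,

$$\log\Delta_i\ge-2L_i+\frac{L_i}{\theta_i}\log(2e\theta_i)-O(\log\log\Lambda)=-L_iJ(\theta_i)-o(\log\Lambda).$$

As $i$ is good, $cJ(\theta_*)\ge1-\varepsilon$. This forces $\theta_*<1/2$ and $c\ge(1-\varepsilon)\gamma(\theta_*)\ge(1-\varepsilon)T(\theta_*)$, a contradiction.

The line $T$ is increasing. Averaging (11) over the good indices and using (10) gives $\mathrm EL_X\ge((1-\varepsilon)\gamma(\theta)-o(1))\log\Lambda$. Insert this in (7) and let $\varepsilon\to0$. $\square$

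### 4.2 Entropy at Half the Maximum

The factor $2m$ lost in Step 2 is too costly at $\theta=1/2$. Instead we use Corollary 3.2 to place the sample in balls of radius about $\sqrt{I(A;A)}$. On each ball the kernel is close to a Poisson mixture of Hadamard powers.

**Proposition 4.4.** *There is an absolute constant $c>0$ such that every infinitely divisible Gram matrix of size at most $n$ satisfies, with $I=I(A;A)$,*

$$\Lambda-S(A\circ A)+31(1+I)\ge\frac{c\Lambda}{\sqrt{1+2I}}.\tag{12}$$

*Consequently, $\mu_n(1/2)=\Omega(\Lambda^{2/3})$.*

**Proof.** By continuity we may assume $A=[\kappa(x_i,x_j)]$. Draw an index $Z$ with $\Pr(Z=j\mid X=i)$ proportional to $A_{ij}$. The quantity $I_{\rm Sh}(X;Z)$ is at most the average relative entropy of this conditional law from the uniform law. So the first inequality of (6) gives

$$I_{\rm Sh}(X;Z)+\tfrac12\mathrm E\|x_X-x_Z\|^2\le I.$$

Put $L=\lfloor\|x_X-x_Z\|^2\rfloor+1$ and $Y=(Z,L)$. Since $H(L)\le\mathrm EL$ by (A6),

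$$\mathrm EL\le1+2I,\qquad I_{\rm Sh}(X;Y)\le1+3I.\tag{13}$$

Fix a value $Y=(j,\ell)$. Let $p$ be the conditional law of $X$, and restrict all matrices to its support. Put $t_i=(\ell-\|x_i-x_j\|^2)^{1/2}\in(0,1]$. Let $B$ be the Gram matrix of the unit vectors $(x_i-x_j,t_i)/\sqrt\ell$, and let $C=[\kappa(t_i,t_{i'})]$. Expanding the exponential gives, for $r=1,2$,

$$(A\circ C)^{\circ r}=\sum_{k\ge0}e^{-r\ell}\frac{(r\ell)^k}{k!}B^{\circ k}.$$

The $t_i$ are scalars, so each degree of $\phi(\sqrt r\,t_i)$ is one-dimensional, and the mean degree is at most two. Thus $S_p(C^{\circ r})\le3$ by (A6).

Let $f(k)=S_p(B^{\circ k})$, and let $N$ and $N'$ be independent Poisson variables of mean $\ell$. By (A1), (A5) and (A6), the entropies $S_p(A)$ and $S_p(A\circ A)$ are within $3\ell$ of $\mathrm Ef(N)$ and $\mathrm Ef(N+N')$, respectively. Therefore

$$\Lambda+2S_p(A)-2S_p(A\circ A)\ge\mathrm E\big[\Lambda+f(N)+f(N')-2f(N+N')\big]-12\ell.\tag{14}$$

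By (A2), the sequence $f/\Lambda$ is concave and nondecreasing, starts at zero and is at most one. It is therefore a convex combination of zero and the sequences $h_k(t)=\min(t/k,1)$, $k\ge1$. The weight of $h_k$ is $k[2f(k)-f(k-1)-f(k+1)]/\Lambda$. For each of these sequences,

$$1+h_k(N)+h_k(N')-2h_k(N+N')=\big|h_k(N)+h_k(N')-1\big|.$$

If $k\ge2\ell$, the right side is at least $\ell^{-1/2}$ whenever $N,N'\le\ell-\sqrt\ell$. If $k<2\ell$, it is at least $\ell^{-1/2}$ whenever $N,N'\ge\ell+\sqrt\ell$. Both events have positive probability for each $\ell\ge1$, and by the central limit theorem these probabilities have positive limits. So they are at least an absolute constant $c\in(0,1]$, and the expectation in (14) is at least $c\Lambda/\sqrt\ell$.

Average (14) over $Y$. By (A4) and Jensen's inequality,

$$\Lambda-S(A\circ A)+I+2I_{\rm Sh}(X;Y)\ge\frac{c\Lambda}{\sqrt{\mathrm EL}}-12\,\mathrm EL.$$

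With (13) this proves (12). If $S(A)\ge\Lambda/2$, then $\Lambda-S(A\circ A)\le I$, and (12) gives $(1+I)^{3/2}=\Omega(\Lambda)$. $\square$

### 4.3 Gram Matrices of Linear Codes

We now complete the proof of Theorem 4.1 by constructing the extremal matrices. Choose $r$ with $n/2<2^r\le n$. We use (3) with $\zeta=M\xi_1$, where $\xi_1$ is a random vector in $\mathbb F_2^d$ and $M$ is an $r\times d$ binary matrix. Let $\xi_2$ be the sum of two independent copies of $\xi_1$. For $t=1,2$, let $U_t$ be minus the logarithm of the probability of the observed value of $\xi_t$. Define the nonnegative deficits

$$\delta_t=H(\xi_t)-H(M\xi_t),\qquad\delta_*=\Lambda-H(M\xi_2).$$

By (4),

$$S(A)=H(\xi_1)-\delta_1,\qquad I(A;A)\le2H(\xi_1)-H(\xi_2)+\delta_2=2H(\xi_1)-\Lambda+\delta_*.\tag{15}$$

**Lemma 4.5.** *For any two of the following three bounds, some matrix $M$ satisfies both:*

$$\delta_t\le3\,\mathrm E(U_t-\Lambda)_++3\log3\quad(t=1,2),\qquad\delta_*\le3\,\mathrm E(\Lambda-U_2)_++3\log3.$$

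**Proof.** Choose $M$ uniformly at random. Two distinct vectors have the same image with probability $2^{-r}$. By Jensen's inequality,

$$\mathrm E_MH(M\xi_t)\ge-\mathrm E\log(e^{-U_t}+2^{-r})\ge\mathrm E\min(U_t,\Lambda)-\log3.$$

Each deficit thus has mean at most one third of its stated bound. By Markov's inequality, each bound fails with probability at most $1/3$. $\square$

**Proof of the upper bounds in Theorem 4.1.** Let $\xi_1$ have independent Bernoulli$(p)$ coordinates with $p<1/2$. Then

$$A_{uv}=(1-2p)^{\operatorname{dist}(M^{\mathrm T}u,\,M^{\mathrm T}v)},$$

where $\operatorname{dist}$ is the Hamming distance. This is a Gaussian Gram matrix of the codewords $M^{\mathrm T}u$, so it is infinitely divisible.

Fix $\varepsilon>0$. Put $L=(1+\varepsilon)\gamma(\theta)\log\Lambda$ if $\theta<1/2$, and $L=\Lambda^{2/3}$ otherwise. Set

$$a=\frac{\theta\Lambda+4}L-1,\qquad p=e^{-a},\qquad d=\lceil L/p\rceil.$$

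The number $p$ tends to zero faster than any power of $1/\Lambda$. The coordinates of $\xi_2$ are Bernoulli$(2p(1-p))$. Expanding the binary entropy gives

$$H(\xi_1)=\theta\Lambda+4+o(1),\qquad2H(\xi_1)-H(\xi_2)=2L\log2+o(1).\tag{16}$$

The weight $N_t$ of $\xi_t$ is binomial with mean $tL+o(1)$, and

$$(a-1)N_t\le U_t\le aN_t+3L.$$

Put $k=(\Lambda-3L)/a=(L/\theta)(1+O(L/\Lambda))$. Since $x_+\le e^{sx}/s$ for $s>0$,

$$\mathrm E(U_t-\Lambda)_+\le a\,\mathrm E(N_t-k)_+\le\frac as\exp\big((e^s-1)\mathrm EN_t-sk\big).\tag{17}$$

*The case $\theta<1/2$.* Take $s=-\log2\theta$. For both values of $t$, the right side of (17) is $O(\Lambda e^{-LJ(\theta)})=O(\Lambda^{-\varepsilon})$. Lemma 4.5 gives $M$ with $\delta_1,\delta_2\le3\log3+o(1)$. As $3\log3<4$, equations (15) and (16) give $S(A)\ge\theta\Lambda$ and $I(A;A)\le2L\log2+4$ for large $n$. Now let $\varepsilon\to0$.

In the remaining two cases $k/L\to1/\theta>1$. So (17) with $s=-\log\theta$ gives $\mathrm E(U_1-\Lambda)_+=o(1)$, and the bound on $\delta_1$ again ensures $S(A)\ge\theta\Lambda$.

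*The case $\theta=1/2$.* Here $2aL\le\Lambda$ for large $n$. Hence

$$\mathrm E(U_2-\Lambda)_+\le a\,\mathrm E|N_2-2L|+3L=O(a\sqrt L+L)=O(\Lambda^{2/3}).$$

The bounds on $\delta_1$ and $\delta_2$ give $I(A;A)=O(\Lambda^{2/3})$.

*The case $\theta>1/2$.* Here $\Lambda/(a-1)\sim L/\theta$ and $1/\theta<2$. The Chernoff bound gives

$$\mathrm E(\Lambda-U_2)_+\le\Lambda\Pr\big(N_2<\Lambda/(a-1)\big)=o(1).$$

The bounds on $\delta_1$ and $\delta_*$ give $I(A;A)\le(2\theta-1)\Lambda+O(1)$.

*Without infinite divisibility.* Let $\xi_1$ instead be the sum of two independent uniform standard basis vectors, with $d=\lceil20n^{1/4}\rceil$. Then $A$ is a Hadamard square, so its entries are nonnegative. As in Proposition 3.4,

$$H(\xi_1)=\Lambda/2+\log200+o(1),\qquad2H(\xi_1)-H(\xi_2)\to\log6.$$

Also $U_t\le2t\log d=t\Lambda/2+O(1)$. Lemma 4.5 gives $M$ with $\delta_1\le3\log3$ and $\delta_2=O(1)$. So $S(A)\ge\Lambda/2$ and $I(A;A)=O(1)$. $\square$

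## 5 An Example for the Independence Test

The test of [1, Section 7] uses a Gaussian kernel and $\alpha=1.01$. It rejects independence when $I_\alpha(A;B)$ reaches an upper quantile of its values on 100 random shuffles of one sample. The DiME objective [4] subtracts the average of such shuffled values from $I_\alpha(A;B)$. Both rest on the expectation that shuffling lowers the mutual information of dependent samples.

Write $A^\pi=[A_{\pi(i)\pi(j)}]$ for a permutation $\pi$. At order two, the Cauchy–Schwarz inequality gives $I_2(A;A)\ge I_2(A;A^\pi)$. At every smaller order, shuffling can raise the mutual information of a sample with itself.

**Theorem 5.1.** *Fix $0<\alpha<2$. There are distributions $P_n$ on Euclidean spaces with the following property. If $A=[\kappa(x_i,x_j)]$ for $n$ independent draws from $P_n$, and $\pi$ is an independent uniform permutation, then*

$$\Pr\big(I_\alpha(A;A)<I_\alpha(A;A^\pi)\big)\to1.$$

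*Thus, given two identical samples and any fixed number of shuffles, the test accepts independence with probability tending to one.*

**Proof.** Define $g$ on $[-1,\infty)$ by $g(0)=g'(0)=0$ and $g''(t)=(1+t)^{\alpha-2}$. On $n\times n$ Gram matrices $C$, the entropy $S_\alpha(C)$ is a strictly decreasing function of $\operatorname{tr}g(C-\mathrm{Id})$. It suffices to show that this trace is smaller for $A\circ A$ than for $A\circ A^\pi$.

Choose $\beta$ and $s$ with $\max(\alpha,1)<\beta<1+s<2$. Then $0\le g(t)\le C_0\min(t^\beta,t^2)$ for $t\ge0$, with a constant $C_0$.

*Step 1: a kernel on a finite set.* Let $\varepsilon>0$ be small. For $\tau\in\{2,3\}$ put $d_\tau=\lceil\varepsilon^{-(1+s)\tau}\rceil$. Let $\Omega$ be the disjoint union of the cubes $\{\pm1\}^{d_2}$ and $\{\pm1\}^{d_3}$. Let $\nu$ spread mass $1/2$ uniformly on each. Define $K=0$ between the cubes and, within cube $\tau$,

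$$K(u,v)=\prod_{i=1}^{d_\tau}(1+\varepsilon^\tau u_iv_i).$$

The integral operator of $K$ on $L^2(\nu)$ has eigenvalues $\varepsilon^{\tau j}/2$ with multiplicities $\binom{d_\tau}j$. The pointwise square $K^{\circ2}$ has, with the same multiplicities, the eigenvalues

$$\tfrac12(1+\varepsilon^{2\tau})^{d_\tau-j}(2\varepsilon^\tau)^j\le2^j\varepsilon^{\tau j}.$$

The inequality holds for small $\varepsilon$ because $d_\tau\varepsilon^{2\tau}\to0$.

For a kernel, let $\Phi$ be the sum of $g(\varepsilon^{-5}\lambda)$ over its eigenvalues $\lambda$. On $L^2(\nu\otimes\nu)$, the kernel $K\otimes K$ has the eigenvalue $\varepsilon^5/4$ at least $d_2d_3$ times. So

$$\Phi(K\otimes K)\ge g(1/4)\,\varepsilon^{-5(1+s)}.$$

In contrast, the bound $\binom{d_\tau}j\le2^j\varepsilon^{-(1+s)\tau j}/j!$ gives

$$\Phi(K^{\circ2})\le C_0\,\varepsilon^{-5(1+s)}\sum_{\tau=2,3}\sum_{j\ge0}\frac{8^j}{j!}\min\Big(\varepsilon^{(5-\tau j)(1+s-\beta)},\ \varepsilon^{(\tau j-5)(1-s)}\Big).$$

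Five is a multiple of neither two nor three. Every minimum is therefore at most $\varepsilon^{\min(1+s-\beta,\,1-s)}$. We can thus fix $\varepsilon$ so small that

$$\Phi(K^{\circ2})<\Phi(K\otimes K).\tag{18}$$

*Step 2: the distribution.* Put $c=(n\varepsilon^5)^{-1/2}$. For large $n$, define $\rho_\tau,\sigma_\tau>0$ by

$$e^{-2\rho_\tau^2}=\frac{1-\varepsilon^\tau}{1+\varepsilon^\tau},\qquad e^{-\sigma_\tau^2}=c\,(1+\varepsilon^\tau)^{d_\tau}.$$

Draw $z=(\tau,u)$ from $\nu$, and pad $u$ with zeros to length $d_3$. Independently, draw a uniform standard basis vector $w$ of $\mathbb R^{n^3}$. Let $P_n$ be the law of

$$x=(\rho_\tau u,\ \sigma_\tau w,\ n\tau).$$

With probability tending to one, the $n$ sampled basis vectors are distinct. In that event, for $i\ne j$, we have $A_{ij}=cK(z_i,z_j)$ within a cube and $A_{ij}\le e^{-n^2/2}$ between the cubes. Up to errors of Frobenius norm $O(n^{-1/2})$, the matrices $A\circ A-\mathrm{Id}$ and $A\circ A^\pi-\mathrm{Id}$ then equal

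$$\frac{\varepsilon^{-5}}n\big[K(z_i,z_j)^2\big]\quad\text{and}\quad\frac{\varepsilon^{-5}}n\big[K(z_i,z_j)K(z_{\pi(i)},z_{\pi(j)})\big].\tag{19}$$

*Step 3: the limit.* The set $\Omega$ is finite and fixed. By Chebyshev's inequality, the empirical laws of $z_i$ and of $(z_i,z_{\pi(i)})$ converge in probability to $\nu$ and $\nu\otimes\nu$. So the values of $\operatorname{tr}g$ at the matrices (19) converge in probability to $\Phi(K^{\circ2})$ and $\Phi(K\otimes K)$.

The matrices (19) are positive semidefinite and have bounded Frobenius norm. By the Hoffman–Wielandt inequality [13], the errors move their eigenvalue vectors by $o(1)$ in $\ell_2$. On compact subsets of $(-1,\infty)$,

$$|g(t)-g(t')|=O\big((|t|+|t'|)\,|t-t'|\big).$$

By the Cauchy–Schwarz inequality, the errors therefore change $\operatorname{tr}g$ by $o(1)$. The theorem now follows from (18). $\square$

Rescaling $P_n$ gives the same conclusion for any kernel width fixed in advance. The theorem does not cover widths tuned on the sample, and its distributions depend on $n$.

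## 6 Conclusions

We showed that infinite divisibility strengthens the subadditivity of matrix-based entropy, and we determined by how much. The self-information of an infinitely divisible matrix is at least the entropy given by its information potential, which fails for nonnegative kernels in general. Measured against the matrix-based entropy itself, the guarantee is doubly logarithmic in the sample size below half the maximal entropy, and of order $(\log n)^{2/3}$ at one half. Above one half, infinite divisibility adds at most a constant to the bound that follows from the size of the matrix. It also does not prevent a shuffled sample from appearing more dependent than an identical one. The leading constant at $\theta=1/2$ remains open.

## Appendix: Auxiliary Results

The following are standard properties of von Neumann entropy [14], written for Gram matrices of size at most $n$.

**(A1) Hadamard products.** $S_p(A)\le S_p(A\circ B)\le S_p(A)+S_p(B)$. The first inequality holds because entrywise multiplication by $B$ is a unital channel. The second is subadditivity.

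**(A2) Hadamard powers.** The sequence $k\mapsto S_p(B^{\circ k})$, $k\ge0$, starts at zero, is nondecreasing and is at most $\log n$. It is concave by strong subadditivity [15], applied to $G_p(B^{\circ(k+1)})$.

**(A3) Data processing.** $D(G_p(A)\|G_q(A))\le D(p\|q)$. Moreover, if $g\ge0$ is a function of the outcome of a measurement, then

$$D(\omega\|\sigma)\ge\mathrm E_\omega\log g-\log\mathrm E_\sigma g.$$

This is monotonicity of relative entropy followed by the Donsker–Varadhan inequality.

**(A4) Conditioning.** Let $Y$ be jointly distributed with $X$, and let $p(Y)$ be the conditional law of $X$. Then

$$0\le S(A)-\mathrm ES_{p(Y)}(A)\le I_{\rm Sh}(X;Y).$$

The middle term equals $\mathrm ED(G_{p(Y)}(A)\|G(A))$, so this follows from (A3).

**(A5) Mixtures.** For Gram matrices $B_k$ and a probability vector $w$,

$$0\le S_p\Big(\sum_kw_kB_k\Big)-\sum_kw_kS_p(B_k)\le H(w).$$

**(A6) Convexity.** For a differentiable convex $F$, Klein's inequality states that

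$$\operatorname{tr}F(\omega)\ge\operatorname{tr}\big[F(\sigma)+F'(\sigma)(\omega-\sigma)\big].$$

The entropy of a density operator is at most that of its diagonal in any orthonormal basis. A nonnegative integer variable $N$ satisfies $H(N)\le\mathrm EN+1$, by comparison with the law $2^{-k-1}$.
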